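\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,times,natbib,booktabs,dsfont}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\indct}[1]{\mathds{1}\left[#1\right]}

\title{Tolerant Adversarial Learning by Repeated Splitting: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ashtiani, Pathak and Urner proved that, in a metric space of doubling dimension $d$, a class of VC-dimension $v$ can be learned robustly with tolerance $\gamma$ from $\widetilde O(vd\log(1+1/\gamma)/\varepsilon^2)$ samples, with $\varepsilon$ in place of $\varepsilon^2$ in the realizable case. We prove this theorem, and its version for general perturbation types, in about a page from Sauer's lemma and the Chernoff bound. A single inequality covers the realizable and agnostic cases. The proof needs no covers, doubling measures, boosting, compression, martingales or uniform convergence theorem.

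We use the bagging predictor of Montasser and of Hanneke and Shaeiri, so our bound, like theirs, does not depend on $d$ or $\gamma$. The new step is the passage from leave-one-out error to a high-probability guarantee: split \emph{the same sample} into training and validation halves many times, and keep the classifier that validates best. Markov's inequality and a union bound show that this works.
\end{abstract}

\section{Introduction}

An accurate classifier can often be fooled by a barely visible change to its input \citep{szegedy}. Adversarially robust PAC-learning therefore counts a test point as correctly classified only if all of its admissible perturbations are. Minimizing this loss on the training set can fail even in VC-dimension one, and the first general learner had a sample bound exponential in the VC-dimension \citep{mhs}. \citet{apu23} obtained a linear bound by introducing \emph{tolerance}: the learner faces perturbations of radius $r$, while the hypotheses it competes with face radius $(1+\gamma)r$. We give a short proof of their theorem, built on two ideas.

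{\bf Leaving one example out.}
Robust generalization is hard to prove because the adversary's choice depends on the classifier. Suppose, however, that we predict with an average of hypotheses trained on random subsamples. The adversary attacks the average, so in a leave-one-out experiment the attacks are fixed \emph{before} the subsample is drawn, and Sauer's lemma applies to them as to any fixed set of points. This idea is due to \citet{montasser} and \citet{hs}.

{\bf Splitting the same sample many times.}
A leave-one-out bound directly controls only the expected loss. The classical way to gain confidence is to repeat the learner on fresh samples and validate, which multiplies the sample size by the number of repetitions. We observe that fresh samples are unnecessary. The leave-one-out bound holds for \emph{every} sample, so once the sample is fixed, independent random splits are independent chances at a small validation loss. If instead a split is fixed, its validation half is independent of its training half, so its validation loss can be trusted. The number of splits enters only through a union bound. We can therefore afford polynomially many, enough to hit even an event of probability $1/(n+1)$ when the halves have size about $n$. This is why the agnostic case needs no extra argument.

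\section{Our results}

\begin{theorem}[Informal version of Theorem~\ref{thm:tolerant}]
For any actual and reference perturbation types, a class of VC-dimension $v$ is tolerantly learnable from $O\big((v\log(1/\varepsilon)+\log(1/\delta))/\varepsilon\big)$ samples in the realizable case and $O\big((v\log(1/\varepsilon)+\log(1/\delta))/\varepsilon^2\big)$ samples in the agnostic case.
\end{theorem}

This contains the main theorem of \citet{apu23} in both its general form (their Theorem~6.4) and its metric form (their Corollary~6.5). Our contribution is the proof: the bound itself also follows from \citet{hs}. Section~\ref{sec:tolerant} compares the arguments.

\citet{apu23} also analyze a particular perturb-and-smooth algorithm, with a sample bound exponential in $d$. We do not claim to simplify that analysis, and only recall it in Appendix~\ref{app:tpas}.

\section{Related work}

The proof of \citet{apu23} follows the compression approach of \citet{mhs}. It boosts on an inflated sample, smooths the resulting vote, and reduces the agnostic case to the realizable one. \citet{bhkyc} give a proper tolerant learner for classes that satisfy a regularity condition. \citet{apu25} avoid both compression and regularity. They replace each perturbation set by a finite cover or net, bound the VC-dimension of the resulting loss class by a lemma of \citet{akm}, and invoke uniform convergence. Theirs is the simplest proof we know that makes use of tolerance.

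The closest works are \citet{montasser} and \citet{hs}, who independently showed that bagging robust empirical risk minimizers gives a linear bound with no tolerance at all. The latter obtain optimal rates in the agnostic case too. Definition~\ref{def:bag} is their binomial-bagging score, and Lemma~\ref{lem:round} is a variant of their leave-one-out bound. Both papers reach high probability by aggregating over prefixes of the sample, using the forward and reverse martingale method of \citet{acsz}. For the agnostic case, \citet{montasser} adds boosting and compression, while \citet{hs} learn a threshold on separate data using a lemma of \citet{mqz}. Repeated splitting replaces all of these later steps.

Selecting among runs on independent samples goes back at least to \citet{hlw}. Reusing a sample for several splits is routine in cross-validation, and \citet{bkl} showed that averaging over folds retains hold-out guarantees. We are not aware of an earlier use of the \emph{best} of many splits to turn a leave-one-out bound into a PAC bound. The comparison of two random halves inside Lemma~\ref{lem:round} is the classical device of \citet{vc}, and rounding at a random threshold is standard.

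\section{Notations and setup}

Let $X$ be a domain, $Y=\{0,1\}$, and $\cH\subseteq Y^X$ a class of finite VC-dimension $v\geq1$. (If $v=0$, the class has one member and there is nothing to learn.) For a sample $S=((x_1,y_1),\dots,(x_m,y_m))$ and $I\subseteq[m]=\{1,\dots,m\}$, let $S_I$ be the subsequence indexed by $I$. As usual, we assume that the losses and events we consider are measurable.

\subsection{Tolerant adversarial PAC-learning}

A \emph{perturbation type} $\U$ assigns a nonempty set $\U(x)\subseteq X$ to each $x$. The adversarial loss of a classifier $g$ is
\[
\ell^\U(g,x,y)=\max_{z\in\U(x)}\indct{g(z)\neq y},
\]
and we call an example with loss $1$ a \emph{robust mistake} of $g$. Write $\cL^\U_P(g)$ for the mean loss under a distribution $P$ on $X\times Y$, write $\cL^\U_S(g)$ for the average loss on $S$, and put $\cL^\U_P(\cH)=\inf_{h\in\cH}\cL^\U_P(h)$.

\begin{definition}[Tolerant learning, \citealp{apu23}]
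Let $\U$ and $\V$, the \emph{actual} and \emph{reference} types, satisfy $\U(x)\subseteq\V(x)$ for all $x$. A learner $(\U,\V)$-tolerantly learns $\cH$ from $m(\varepsilon,\delta)$ samples if, given at least that many i.i.d.\ examples from $P$, with probability at least $1-\delta$ it returns a classifier $\hat g$ with $\cL^\U_P(\hat g)\leq\cL^\V_P(\cH)+\varepsilon$. The \emph{agnostic} case requires this for every $P$, and the \emph{realizable} case for every $P$ with $\cL^\V_P(\cH)=0$.
\end{definition}

In a metric space, \emph{tolerance $\gamma$} refers to the closed balls $\U(x)=\B_r(x)$ and $\V(x)=\B_{(1+\gamma)r}(x)$. Our learner is randomized; Appendix~\ref{app:det} gives a deterministic one with the same sample bounds.

\subsection{Two standard facts}

\begin{lemma}[\citealp{sauer}]\label{lem:sauer}
On any $n\geq v$ points, not necessarily distinct, $\cH$ realizes at most $\sum_{k\leq v}\binom nk\leq\Phi$ labelings, where $\Phi=(en/v)^v$. In particular, $\Phi\geq n+1$.
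\end{lemma}

We use the Chernoff bound on the square-root scale \citep[cf.][]{okamoto}, which yields the $1/\varepsilon$ and $1/\varepsilon^2$ rates together. Appendix~\ref{app:chernoff} has the short derivation.

\begin{lemma}[Chernoff bound]\label{lem:chernoff}
Let $K$ be binomial and $t>0$. Each of the events $\sqrt K>\sqrt{\Ex K}+\sqrt t$ and $\sqrt K<\sqrt{\Ex K}-\sqrt t$ has probability at most $e^{-t}$.
\end{lemma}

\section{The split-and-select approach for adversarial learning}\label{sec:main}

Only the actual type $\U$ appears in this section, so we write $\ell$ and $\cL$ for $\ell^\U$ and $\cL^\U$. Discarding an example if necessary, let $m=2n-1$. For $T\subseteq[m]$, let $h_T$ be a member of $\cH$ with the fewest robust mistakes on $S_T$, chosen by a fixed rule that sees only $S_T$.

\begin{definition}[Bagged score]\label{def:bag}
For $A\subseteq[m]$, let $f_A=2^{-|A|}\sum_{T\subseteq A}h_T$.
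\end{definition}

We round scores at a uniform threshold $\theta\in[0,1]$. If $f:X\to[0,1]$ takes finitely many values, then
\begin{equation}\label{eq:round}
\Ex_\theta\,\ell\big(\indct{f\geq\theta},x,y\big)=\max_{z\in\U(x)}|f(z)-y|,
\end{equation}
because a robust mistake means $\theta\leq\max_{\U(x)}f$ when $y=0$, and $\theta>\min_{\U(x)}f$ when $y=1$.

\begin{algorithm}[ht]
\caption{Split and Select}\label{alg}
\begin{algorithmic}
\State {\bf Input:} a sample $S$ of size $m=2n-1$
\For{$j=1$ to $N=(n+1)^2$, independently}
\State Draw a uniform set $A_j\subseteq[m]$ of size $n-1$ and an independent uniform $\theta_j\in[0,1]$
\State Let $g_j=\indct{f_{A_j}\geq\theta_j}$
\State Let $\val_j$ be the average adversarial loss of $g_j$ on the $n$ examples outside $A_j$
\EndFor
\State {\bf Output:} $\hat g=g_j$ for the first $j$ that minimizes $\val_j$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
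Let $n\geq v$ and $\delta\in(0,1)$. Put $t=\ln(2\Phi^3/\delta)=3v\ln(en/v)+\ln(2/\delta)$ and $\alpha=\sqrt{t/n}$. For every $P$, with probability at least $1-\delta$ over $S\sim P^m$ and the draws of Algorithm~\ref{alg},
\[
\sqrt{\cL_P(\hat g)}\leq\sqrt{\cL_P(\cH)}+7\alpha.
\]
\end{theorem}

We need one lemma, which concerns a single round on a fixed sample.

\begin{lemma}\label{lem:round}
For every sample $S$ of size $2n-1$ and every $h\in\cH$, the mean validation loss $\mu=\Ex_{A_1,\theta_1}\val_1$ satisfies $\sqrt\mu\leq\sqrt{\cL_S(h)}+3\alpha$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume $t\leq n$, since otherwise the claim is trivial. Fix $h\in\cH$ with $\sqrt{\cL_P(h)}\leq\sqrt{\cL_P(\cH)}+\alpha$. Each of the following $N+2$ statements fails with probability at most $e^{-t}$.
\begin{itemize}
\item[(a)] $\sqrt{\cL_P(g_j)}\leq\sqrt{\val_j}+\alpha$, one statement for each $j$. Condition on $A_j$, $\theta_j$ and $S_{A_j}$. This fixes $g_j$, and $n\cdot\val_j$ is binomial with mean $n\cL_P(g_j)$, so Lemma~\ref{lem:chernoff} applies.
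\item[(b)] $\min_j\val_j\leq\mu+1/n$. Condition on $S$ instead. The rounds are then independent, and by Markov's inequality each exceeds $\mu+1/n$ with probability at most $\frac{\mu}{\mu+1/n}\leq1-\frac1{n+1}$. All $N$ do so with probability at most $e^{-(n+1)}$.
\item[(c)] $\sqrt{\cL_S(h)}\leq\sqrt{\cL_P(h)}+\alpha$. This is Lemma~\ref{lem:chernoff}, since $m\geq n$.
\end{itemize}
As $(N+2)e^{-t}\leq2\Phi^2e^{-t}\leq\delta$, they all hold with probability at least $1-\delta$. Using (a), (b), Lemma~\ref{lem:round} and (c) in turn, and $1/n\leq\alpha^2$, we then get
\[
\sqrt{\cL_P(\hat g)}\leq\sqrt{\min\nolimits_j\val_j}+\alpha\leq\sqrt\mu+2\alpha\leq\sqrt{\cL_S(h)}+5\alpha\leq\sqrt{\cL_P(h)}+6\alpha.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
If $i$ is a uniform index outside $A_1$, then $B=A_1\cup\{i\}$ is a uniform $n$-subset of $[m]$, and given $B$, the index $i$ is uniform in $B$. So by \eqref{eq:round},
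\[
\mu=\frac1n\,\Ex_B\sum_{i\in B}\ \max_{z\in\U(x_i)}\big|f_{B\setminus\{i\}}(z)-y_i\big|.
\]
Given $B$, fix a maximizer $z_i$ for each $i\in B$. Only then draw a uniform subset $T\subseteq B$, and let $E_T=\{i\in B:h_T(z_i)\neq y_i\}$. By Definition~\ref{def:bag}, the $i$-th summand equals $\Pr_T[i\in E_T\mid i\notin T]=2\,\Pr_T[i\in E_T\setminus T]$. Hence
\[
\mu=\frac2n\,\Ex_{B,T}\,|E_T\setminus T|.
\]
Let $M$ be the number of robust mistakes of $h$ on $S_T$, so that $\Ex_{B,T}M=\frac n2\cL_S(h)$. Each $i\in E_T\cap T$ is a robust mistake of the minimizer $h_T$ on $S_T$, so $|E_T\cap T|\leq M$.

Given $B$, Lemma~\ref{lem:sauer} applied to the points $z_i$ shows that $E_T$ lies in a family of at most $\Phi$ sets that does not depend on $T$. For each set $E$ in this family, $|E\setminus T|$ and $|E\cap T|$ are binomial with the same mean. By Lemma~\ref{lem:chernoff} and a union bound, except with probability $2\Phi e^{-t}\leq1/n$,
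\[
\sqrt{|E_T\setminus T|}\leq\sqrt{|E_T\cap T|}+2\sqrt t\leq\sqrt M+2\sqrt t.
\]
The exceptional event contributes at most $1$ to $\Ex|E_T\setminus T|$, since $|E_T|\leq n$. Squaring, and using $\Ex\sqrt M\leq\sqrt{\Ex M}$ and $t\geq2$, we obtain
\[
\mu\leq\frac2n\Big[\big(\sqrt{\Ex M}+2\sqrt t\big)^2+1\Big]=\big(\sqrt{\cL_S(h)}+\sqrt8\,\alpha\big)^2+\frac2n\leq\big(\sqrt{\cL_S(h)}+3\alpha\big)^2.\qedhere
\]
\end{proof}

\section{Tolerant learning guarantees}\label{sec:tolerant}

It remains to read off the sample sizes.

\begin{theorem}\label{thm:tolerant}
Let $\U(x)\subseteq\V(x)$ for all $x$. Algorithm~\ref{alg} $(\U,\V)$-tolerantly learns $\cH$ from
\[
O\left(\frac{v\ln(2/\varepsilon)+\ln(1/\delta)}{\varepsilon^{p}}\right)
\]
samples, where $p=1$ in the realizable case, $p=2$ in the agnostic case, and the constant is universal.
\end{theorem}

\begin{proof}
Let $L=\cL^\V_P(\cH)$. Since $\cL^\U_P(\cH)\leq L$, Theorem~\ref{thm:main} gives $\cL^\U_P(\hat g)\leq L+14\alpha\sqrt L+49\alpha^2$. This is at most $L+\varepsilon$ if $\alpha\leq\varepsilon/18$, or if $L=0$ and $\alpha^2\leq\varepsilon/49$. For $\eta\in(0,1)$, we have $\alpha^2\leq\eta$ once $n$ exceeds a large constant times $(v\ln(2/\eta)+\ln(1/\delta))/\eta$.
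\end{proof}

Theorem~6.4 of \citet{apu23} assumes in addition that, for some $\beta\in(0,1/2)$, smoothing turns any classifier that is correct on a $1-\beta$ fraction of $\V(x)$ into one that is correct throughout $\U(x)$. Its bound is $\widetilde O\big((v\ln(1/\beta)+\ln(1/\delta))/\varepsilon^p\big)$, where $\widetilde O$ hides logarithmic factors. Since $\ln(1/\beta)>\ln2$, Theorem~\ref{thm:tolerant} implies it. Their metric bound is the case $\beta=\frac13(1+1/\gamma)^{-\zeta d}$, where $\gamma$ is bounded above and $\zeta>0$ is the constant in their estimate of the measure of balls.

\begin{corollary}[Corollary~6.5 of \citealp{apu23}]
In a metric space of doubling dimension $d$, the class $\cH$ is learnable with tolerance $\gamma$ from $\widetilde O\big((v\zeta d\ln(1+1/\gamma)+\ln(1/\delta))/\varepsilon^p\big)$ samples, with $p$ as above.
\end{corollary}

\paragraph{Discussion of the simplification}
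The table lists what each proof uses to reach both cases, beyond Sauer's lemma and elementary tail bounds for independent variables.

\begin{center}\small
\begin{tabular}{@{}p{0.27\textwidth}p{0.68\textwidth}@{}}
\toprule
\citet{apu23} & Doubling measures; smoothing; $\varepsilon$-nets and $\varepsilon$-approximations; VC-dimension of votes; boosting; compression bounds; agnostic-to-realizable reduction.\\[3pt]
\citet{apu25} & Covers or nets, with bounds on their size; comparison of three losses; VC-dimension of the loss class for finite perturbation sets; realizable and agnostic VC generalization theorems.\\[3pt]
\citet{montasser} & Moment bound for consistent learners; leave-one-out bound; two-martingale conversion; boosting and compression for the agnostic case.\\[3pt]
\citet{hs} & Rademacher bound for VC classes; leave-one-out bound for a truncated loss; two-martingale conversion; a lemma for learning the threshold.\\[3pt]
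This paper & Leave-one-out bound (Lemma~\ref{lem:round}); repeated splitting.\\
\bottomrule
\end{tabular}
\end{center}

The argument of \citet{apu25} is also brief once the results it cites are granted. Of those results and their proofs, we keep only the comparison of two random halves, which is written out in the last paragraph of the proof of Lemma~\ref{lem:round}. We also need no structure on the perturbation sets, so the general and metric theorems have the same proof. Compared with the two bagging papers, everything after the leave-one-out bound shrinks to items (a)--(c).

The shorter proof has two costs. Each round of Algorithm~\ref{alg} solves $2^{n-1}$ robust minimization problems, as exact binomial bagging does, whereas \citet{apu25} solve one. Also, our sample bound exceeds the optimal one of \citet{hs} by at most a factor of order $\ln(2/\varepsilon)$. The theorem of \citet{apu23} places no limit on computation and allows this factor.

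\appendix

\section{Proof of Lemma~\ref{lem:chernoff}}\label{app:chernoff}

Let $a=\Ex K$ and $k=(\sqrt a\pm\sqrt t)^2$, with the sign matching the tail. We may assume $a>0$, and $a>t$ for the lower tail, since otherwise the event has probability zero. For $s>0$ we have $\Ex s^K\leq e^{a(s-1)}$. Markov's inequality with $s=k/a$ bounds the tail by $\exp(k-a+k\ln(a/k))$. Since $\ln(a/k)\leq2(\sqrt{a/k}-1)$, the exponent is at most $-(\sqrt k-\sqrt a)^2=-t$. \qed

\section{A deterministic learner}\label{app:det}

We use the notation of Section~\ref{sec:main}. Given $S$, let $F(z)=\Ex[\hat g(z)\mid S]$ be the average output of Algorithm~\ref{alg}. There are finitely many possible outputs, so $F$ takes finitely many values. Among the classifiers $G_k=\indct{F\geq k/n}$, $k\in[n]$, return the first with the smallest adversarial loss on $n$ further examples. This learner is deterministic.

Define $t$ and $\alpha$ as in Theorem~\ref{thm:main}, with $\delta/(2n)$ in place of $\delta$. This changes $t$ by at most a constant factor. Let $b=(\sqrt{\cL_P(\cH)}+7\alpha)^2$. By that theorem and Markov's inequality, with probability at least $1-\delta/2$ over $S$ we have $\Pr[\cL_P(\hat g)>b\mid S]\leq1/n$, and hence $\Ex[\cL_P(\hat g)\mid S]\leq b+1/n$. Counting thresholds as in \eqref{eq:round} gives, for every $(x,y)$,
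\[
\frac1n\sum_{k=1}^n\ell(G_k,x,y)\leq\max_{z\in\U(x)}|F(z)-y|+\frac1n\leq\Ex[\ell(\hat g,x,y)\mid S]+\frac1n.
\]
So some $G_k$ has $\cL_P(G_k)\leq b+2/n$. By Lemma~\ref{lem:chernoff}, except with probability $2ne^{-t}\leq\delta/2$, the further examples estimate every $\sqrt{\cL_P(G_k)}$ to within $\alpha$. The returned classifier $G$ then satisfies
\[
\sqrt{\cL_P(G)}\leq\sqrt{b+2/n}+2\alpha\leq\sqrt{\cL_P(\cH)}+10\alpha,
\]
and the bounds of Theorem~\ref{thm:tolerant} follow as before. \qed

\section{The perturb-and-smooth guarantee}\label{app:tpas}

This appendix condenses the argument of \citet{apu23} for their Theorem~5.2. Nothing above depends on it. Let $\nu$ be a measure with $0<\nu(\B_{2s}(x))\leq C\nu(\B_s(x))<\infty$ for all $x$ and $s>0$, where $C=2^{O(d)}$. Their algorithm replaces each training point $x$ by a $\nu$-random point $x'\in\B_{(1+\gamma)r}(x)$, calls an ordinary realizable PAC-learner once to obtain $h$, and outputs the classifier $\bar h$ that labels $z$ by the $\nu$-majority of $h$ on $\B_{\gamma r}(z)$.

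For $z\in\B_r(x)$ we have $\B_{\gamma r}(z)\subseteq\B_{(1+\gamma)r}(x)\subseteq\B_{(2+\gamma)r}(z)$. The first ball thus carries at least a $1/R$ fraction of the measure of the second, where $R=C^{\lceil\log_2(1+2/\gamma)\rceil}$, which is $(1+1/\gamma)^{O(d)}$ for bounded $\gamma$. If $\bar h(z)\neq y$, then $h\neq y$ on at least half of the first ball. Hence
\[
\ell^{\B_r}(\bar h,x,y)\leq2R\,\Pr_{x'}[h(x')\neq y].
\]
In the tolerantly realizable case, the law of $(x',y)$ is realizable by $\cH$ in the ordinary sense. Taking expectations shows that it suffices to run the ordinary learner with accuracy $\varepsilon/(2R)$.

\end{document}
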